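# Agnostic classification beyond the root-$n$ rate: how many class priors are hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic learning of a class of VC dimension $d$ requires of order $d/\varepsilon^2$ examples. For general VC classes, the known improvements of this exponent rest on assumptions about the noise and the fit of the model. We show that no such assumption is needed for most values of a single parameter, the class prior, or equivalently the ratio of the two misclassification costs. For arbitrary class-conditional distributions we obtain: (1) the optimal sample complexity
$$\Theta\left(\frac{d+\log(1/\delta)}{\varepsilon^{3/2}\max(\sigma,\varepsilon)^{1/2}}\right)$$
when a set of priors of measure $\sigma$ may be left out, which gives the rate $n^{-2/3}\log^2 n$ at almost every prior; and (2) a trichotomy, in which the exponent of $1/\varepsilon$ is $1$ for Littlestone classes, $3/2$ for all other VC classes, and infinite otherwise. Proper learners may still need $d/\varepsilon^2$ examples. With imbalanced data, the relevant sample size is the expected number of minority examples.

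## 1 Introduction

Let $X$ be a covariate whose law is $P_+$ in the positive class and $P_-$ in the negative class. Identify a classifier with the set $g$ on which it predicts $+1$. When the positive class has prior probability $\pi$, the risk of $g$ is
$$R_\pi(g)=\pi P_+(g^c)+(1-\pi)P_-(g).$$
An agnostic learner must come close to the smallest risk in a class $\mathcal H$, with no assumption on the distribution. If $\mathcal H$ has VC dimension $d$, empirical risk minimization (ERM) has excess risk of order $\sqrt{d/n}$, and this is optimal in the worst case (Talagrand, 1994; Devroye and Lugosi, 1995).

When this rate can be improved is a long-standing question. Faster rates hold under a margin condition if the Bayes classifier belongs to $\mathcal H$ (Tsybakov, 2004; Massart and Nédélec, 2006), and more generally under a Bernstein condition (Bartlett and Mendelson, 2006). For misspecified models the answers are mostly negative. The root-$n$ lower bound survives even with noiseless labels (Ben-David and Urner, 2014). Bousquet and Zhivotovskiy (2021) obtain fast rates either by allowing abstention, or by assuming bounded noise and that any two hypotheses differ at a bounded number of points. The optimal learner of Mathiasen et al. (2026) gains when the best risk in $\mathcal H$ is small, but its rate is root-$n$ at any fixed positive value of that risk. Nor does it help to fix the distribution as $n$ grows: Hanneke and Moran (2026) show that, already for thresholds on the line, no prescribed rate $o(n^{-1/2})$ holds for all distributions.

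In imbalanced and cost-sensitive classification, $\pi$ is a variable rather than a constant. It encodes costs or deployment conditions, and performance is assessed over a range of its values (Provost and Fawcett, 2001; Drummond and Holte, 2006; Hand, 2009). The available guarantees have the same form as above. For a training sample with minority probability $p$, Aghbalou et al. (2024) prove the rate $(np)^{-1/2}$, and the rate $(np)^{-1}$ under a Bernstein condition imposed for all class weights, both up to logarithms. Gibbs and Tibshirani (2025) obtain a root-$n$ guarantee for all costs with a single predictor.

The lower bounds above all choose $(P_+,P_-)$ together with $\pi$. This leaves open how many priors can be hard for one pair $(P_+,P_-)$. If $\mathcal H$ contains the Bayes classifier of every prior, the answer is folklore. The distribution function of the likelihood ratio is differentiable almost everywhere, so a margin condition holds at almost every $\pi$ and gives the exponent $2/3$. This argument fails under misspecification, where margin conditions do not give fast rates. In fact, we will see that every proper learner can be slow on a whole interval of priors. To our knowledge, nothing better than the exponent $1/2$ was known for general VC classes, even at almost every prior.

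The purpose of this paper is to answer this question, with matching upper and lower bounds. Our formulation, which appears to be new, is a smoothed analysis in which one real number is perturbed. By comparison, Beier and Vöcking (2006) perturb all coefficients of an objective, and Chandrasekaran et al. (2024) perturb the inputs, in both cases to reduce running time. In regression, Mendelson (2008) obtains fast rates for targets far from those with several best approximations.

The proofs combine $(i)$ the concavity of the optimal risk as a function of $\pi$, $(ii)$ the identity $R_\pi(g\cup g')+R_\pi(g\cap g')=R_\pi(g)+R_\pi(g')$, and $(iii)$ variance-sensitive inequalities for empirical processes. The first two force a Bernstein-type condition at most priors, once unions and intersections of hypotheses are allowed. We make three contributions.

**1.** Penalized ERM over unions and intersections of hypotheses reaches excess risk $\varepsilon$ with $O\big((d+\log(1/\delta))\,\varepsilon^{-3/2}\sigma^{-1/2}\big)$ examples, outside a set of priors of measure $\sigma$. In the standard agnostic model, this gives the rate $n^{-2/3}\log^2n$ for every VC class, every pair $(P_+,P_-)$ and almost every prior.

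**2.** A second rule needs no target accuracy and, with high probability, is never worse than ERM. Up to logarithms it attains the same bound, and it needs only of order $1/\varepsilon$ examples when the Littlestone dimension is finite.

**3.** The first bound is optimal in all its parameters, and the exponents $3/2$ and $1$ are optimal class by class. For half-spaces, proper learners need $d/\varepsilon^2$ examples.

**Outline.** Section 2 sets up the problem. Section 3 gives the sharp upper bound, Section 4 the adaptive rule, and Section 5 the lower bounds. Complete proofs are in the appendix.

## 2 Definitions and notation

The class $\mathcal H$ consists of measurable subsets of a space $\mathcal X$. Unless stated otherwise, its VC dimension satisfies $1\le d<\infty$. To avoid questions of measurability we take $\mathcal H$ countable, so half-spaces have rational coefficients, and we break ties using a fixed enumeration. The letters $c,C$ denote positive universal constants that may change from line to line.

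The excess risk of a classifier is $\mathcal E_\pi(g)=R_\pi(g)-\inf_{h\in\mathcal H}R_\pi(h)$. Put $Q=(P_++P_-)/2$ and $\nu_\pi=\pi P_+-(1-\pi)P_-$. For all real $\pi,\pi'$,
$$R_\pi(g)=\pi-\nu_\pi(g),\qquad \nu_{\pi'}-\nu_\pi=2(\pi'-\pi)Q. \tag{1}$$

The learner observes $n$ independent pairs $(X_i,Y_i)$ with class-conditional laws $P_\pm$ and $\mathbb P(Y_i=+1)=p$. We consider two sampling schemes, each with an empirical risk $\hat R$ and an effective sample size $m$.

- **(S1) Reweighting.** The training prior $p\le1/2$ may be arbitrarily small, and $\pi$ is given to the learner. We set $\hat R(g)=\pi\hat P_+(g^c)+(1-\pi)\hat P_-(g)$ and $m=np$. Here $\hat P_\pm$ are the empirical laws of the two classes, taken to be zero for an empty class.
- **(S2) Standard agnostic learning.** Here $p=\pi$, and this value is unknown. We let $\hat R$ be the training error and set $m=n$.

Statements hold under both schemes unless one is specified. A learning rule is a measurable, possibly randomized, map from the learner's input to classifiers. It is *proper* if its output always belongs to $\mathcal H$.

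**Definition 2.1.** A rule $\hat g$ is $(\varepsilon,\sigma,\delta)$-*accurate* if, for every pair $(P_+,P_-)$,
$$\mathrm{Leb}\big\{\pi\in(0,1):\ \mathbb P(\mathcal E_\pi(\hat g)>\varepsilon)>\delta\big\}\le\sigma .$$
The sample complexity $m_{\mathcal H}(\varepsilon,\sigma,\delta)$ is the smallest integer $m_0\ge1$ such that an accurate rule exists whenever $m\ge m_0$.

Under (S2), the case $\sigma=0$ is the usual agnostic requirement, up to a null set of priors.

**Definition 2.2.** A *ladder* of length $t$ consists of points $x_1,\dots,x_t$ and sets $h_1,\dots,h_t\in\mathcal H$ such that $x_i\in h_j$ if and only if $i\le j$. The *threshold dimension* $T$ of $\mathcal H$ is the supremum of the lengths of its ladders.

One has $T\ge d$. Moreover, $T$ is finite if and only if the Littlestone dimension is finite. This is a result of Shelah; see Alon et al. (2019).

**Motivating examples.**

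1. *Costs fixed at deployment.* A diagnostic tool is trained once and used at sites with different prevalences and costs. The map $\pi\mapsto\inf_{\mathcal H}R_\pi$ is the optimal cost curve of $\mathcal H$. The area by which the learner's curve exceeds it is $\int_0^1\mathcal E_\pi(\hat g_\pi)_+\,d\pi$.
2. *A prior that is not adversarial.* Suppose that $(P_+,P_-)$ is arbitrary and that $\pi$ is then drawn from a density bounded by $L$. An accurate rule has excess risk at most $\varepsilon$ with probability at least $1-\delta-L\sigma$.

## 3 Sharp rates under a generic prior

### 3.1 An oracle inequality for penalized ERM

Let $\mathcal L$ be the family of sets obtained from $\mathcal H$ by finitely many unions and intersections. For $g\in\mathcal L$, let $|g|$ be the smallest number of occurrences of members of $\mathcal H$ in a formula for $g$. Given $\varepsilon>0$, define
$$\hat g_\varepsilon\in\operatorname*{arg\,min}_{g\in\mathcal L}\big\{\hat R(g)+\varepsilon|g|\big\},\qquad F(\pi)=\inf_{g\in\mathcal L}\big\{R_\pi(g)+2\varepsilon|g|\big\}.$$
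The minimum is attained because $\hat R$ takes finitely many values.

**Theorem 3.1.** *Let $\varepsilon,\sigma\in(0,1]$. For every pair $(P_+,P_-)$ there is a set $B\subset(0,1)$, depending only on $(\mathcal H,P_+,P_-,\varepsilon,\sigma)$, with the following properties.*

*(a) $B$ is covered by intervals that are each longer than $\sqrt{\varepsilon\sigma}$ and whose lengths sum to at most $\sigma$. In particular, $B$ is empty if $\sigma\le\varepsilon$.*

*(b) If $\pi\in(0,1)\setminus B$, $\delta\in(0,1)$ and*
$$m\ge C\,\frac{d+\log(1/\delta)}{\varepsilon^{3/2}\sigma^{1/2}},$$
*then $R_\pi(\hat g_\varepsilon)\le F(\pi)$ with probability at least $1-\delta$. On this event, $\mathcal E_\pi(\hat g_\varepsilon)\le2\varepsilon$.*

*Consequently,*
$$m_{\mathcal H}(\varepsilon,\sigma,\delta)\le C\,\frac{d+\log(1/\delta)}{\varepsilon^{3/2}\max(\sigma,\varepsilon)^{1/2}}\qquad\text{for all }\sigma\in[0,1].$$

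**Remark 3.1.** The rule depends on neither $\sigma$ nor $\delta$. Taking $\sigma=\varepsilon$ recovers the optimal worst-case bound $(d+\log(1/\delta))/\varepsilon^2$ at every prior. For constant $\sigma$, the same rule saves a factor of order $\varepsilon^{-1/2}$.

The set $B$ is where the concave function $F$ bends sharply. With $\kappa=20/\sigma$, it consists of the $\pi\in(0,1)$ that violate
$$2F(\pi)-F(\pi+t)-F(\pi-t)\le\kappa t^2\qquad\text{for all }t\ge\sqrt{\varepsilon/\kappa}. \tag{2}$$
For a given $\pi$, define the slack $s(g)=R_\pi(g)+2\varepsilon|g|-F(\pi)\ge0$ and the classes of near-minimizers
$$\mathcal A_j=\{g\in\mathcal L:\ |g|\le j,\ s(g)\le\varepsilon j\},\qquad j\ge1.$$
The next lemma takes the place of a noise assumption.

**Lemma 3.2.** *If $\pi$ satisfies (2), then for all $j,J\ge1$ and $g_0,\dots,g_J\in\mathcal A_j$,*
$$Q\Big(\bigcup_{l=0}^J g_l\setminus\bigcap_{l=0}^J g_l\Big)\le 6\,J^{3/4}\sqrt{\kappa\varepsilon j}.$$

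*Sketch of proof of Theorem 3.1.* The slope of $\pi\mapsto R_\pi(g)$ is $1-2Q(g)$. Where $F$ does not bend sharply, near-minimizers must therefore have nearly equal mass. The union and the intersection of near-minimizers are again near-minimizers, so their difference has small mass. This is Lemma 3.2. The case $J=1$ bounds the variance of the excess loss. The sublinear growth in $J$ removes the logarithm that usually appears in localized VC bounds. Finally, $B$ is small because the slope of $F$ varies by at most $2$ in total.

**Discussion.** Leaving $\mathcal H$ is essential. Two very different hypotheses may have almost the same pair of error rates, in which case they are almost tied at every prior. Their union and intersection have different slopes, however, and away from one prior one of these beats both hypotheses. That exact minimizers of a submodular function form a lattice and vary monotonically with a parameter is classical (Topkis, 1978). Lemma 3.2 is a quantitative counterpart for approximate minimizers of bounded complexity.

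### 3.2 Rates at almost every prior

We now fix the distribution and let $n$ grow.

**Corollary 3.3.** *Consider scheme (S2).*

*(a) There is a rule such that, for every $(P_+,P_-)$ and almost every $\pi$,*
$$\mathbb E\,\mathcal E_\pi(\hat g_n)_+=O(n^{-2/3}\log^2n).$$

*(b) For each $a\in(1/2,2/3)$ there is a rule such that, for every $(P_+,P_-)$, the bound $\mathbb E\,\mathcal E_\pi(\hat g_n)_+=O(n^{-a})$ holds outside a set of priors of Hausdorff dimension at most $(2a-1)/(1-a)$.*

Thus, for a VC class, distributions that force nearly root-$n$ rates, such as those of Hanneke and Moran (2026), are exceptional. Almost every change of the class proportions, however small, permits the exponent $2/3$.

## 4 Adaptive and fast rates under a generic prior

The rule of this section starts from ERM and makes at most one correction. Assume $m\ge d$ and put
$$\rho^2=C_0\,\frac{d\log(em/d)+\log(1/\delta)}{m},$$
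where $C_0$ is a large universal constant. Let $\hat M=\hat P_++\hat P_-$ under (S1), and let $\hat M$ be the empirical law of the $X_i$ under (S2). Define
$$\hat w(g,h)=4\rho\Big(\sqrt{\hat M(g\triangle h)}+\rho\Big)\quad\text{for }g\ne h,\qquad \hat w(h,h)=0 .$$
Let $\mathcal G$ be the family of Boolean combinations of four members of $\mathcal H$. The rule is
$$\hat h\in\operatorname*{arg\,min}_{h\in\mathcal H}\hat R(h),\qquad \tilde g\in\operatorname*{arg\,min}_{g\in\mathcal G}\big\{\hat R(g)+\hat w(g,\hat h)\big\}.$$
Two-step corrections of ERM appear in Audibert (2007) and in Bousquet and Zhivotovskiy (2021). The penalty is a form of sample variance penalization (Maurer and Pontil, 2009).

**Theorem 4.1.** *Suppose $\rho\le1$. For every $(P_+,P_-)$ there are nonrandom sets $B_\varepsilon$, $\varepsilon\ge72\rho^2$, such that*
$$\mathrm{Leb}(B_\varepsilon)\le C\min\Big\{\frac{\rho^4}{\varepsilon^3},\ T\log(2T)\,\frac{\rho^2}{\varepsilon}\Big\}$$
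*and the following holds for each $\pi$. With probability at least $1-\delta$, we have $R_\pi(\tilde g)\le R_\pi(\hat h)$, and $\mathcal E_\pi(\tilde g)\le\varepsilon$ for every $\varepsilon\ge72\rho^2$ with $\pi\notin B_\varepsilon$. Under (S1), the same event serves for all $\pi$.*

*Sketch of proof.* If $\tilde g$ fails at $\pi$, then two hypotheses differ on a set of mass at least of order $\varepsilon^2/\rho^2$, and no simple correction improves either of them much. Such pairs are almost nested as $\pi$ increases. Well-separated hard priors therefore use up almost disjoint parts of the space, which gives the first bound. They also produce a ladder, which gives the second.

**Corollary 4.2.** *(a) Under (S1), if $\rho\le1$, then with probability at least $1-\delta$,*
$$\int_0^1\mathcal E_\pi(\tilde g_\pi)_+\,d\pi\le C\min\big\{\rho^{4/3},\ T\log(2T)\,\rho^2\log(e/\rho)\big\}.$$
*(b) If $T<\infty$ and $\varepsilon,\sigma\in(0,1]$, then with $L=T\log(2T)/(\varepsilon\sigma)$,*
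$$m_{\mathcal H}(\varepsilon,\sigma,\delta)\le CL\big(d\log(eL)+\log(1/\delta)\big).$$

**Remark 4.1.** Up to logarithms, the excess area over the optimal cost curve is at most $(d/(np))^{2/3}$. Integrating the known assumption-free bounds gives $(d/(np))^{1/2}$. Since (a) involves the positive part, gains over $\mathcal H$ at some priors do not offset losses at others.

## 5 Lower bounds

### 5.1 Arbitrary rules

A $(K,D)$-*staircase* consists of distinct points $x^+$, $x^-$ and $x_{k,l}$, for $k\le K$ and $l\le D$, with the following property. For every $k\le K$ and $A\subset\{1,\dots,D\}$, some member of $\mathcal H$ has trace
$$\{x^+\}\cup\{x_{k',l}:k'<k,\ l\le D\}\cup\{x_{k,l}:l\in A\}$$
on these points.

**Example 5.1.** A ladder of length $K+2$ gives a $(K,1)$-staircase, and a shattered set of size $D+2$ gives a $(1,D)$-staircase. Half-spaces of $\mathbb R^D$ have a $(K,D)$-staircase for every $K$. Take $x^+=0$, $x_{k,l}=ke_l$ and $x^-=(K+1)e_1$, and use the sets $\{z:\sum_l z_l/a_l\le1\}$ with $a_l=k+\frac12$ for $l\in A$ and $a_l=k-\frac12$ otherwise.

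**Theorem 5.1.** *Let $\sigma\le1/64$ and $\delta\le1/16$. If $\mathcal H$ has a $(K,D)$-staircase and $0<5\varepsilon K^2\le\sigma$, then no rule is $(\varepsilon,\sigma,\delta)$-accurate when*
$$m\le c\,K\,\frac{D+\log(1/\delta)}{\varepsilon\sigma}.$$
*This remains true if the rule knows $P_-$, $p$ and $\pi$.*

Together with the upper bounds, this answers the question of the introduction.

**Corollary 5.2.** *Let $\delta\le1/16$.*

*(a) For half-spaces of $\mathbb R^D$, all $\varepsilon\le1/320$ and all $\sigma\in[0,1/64]$,*
$$m_{\mathcal H}(\varepsilon,\sigma,\delta)=\Theta\left(\frac{D+\log(1/\delta)}{\varepsilon^{3/2}\max(\sigma,\varepsilon)^{1/2}}\right),$$
*with universal constants.*

*(b) Fix $\sigma\in(0,1/64]$ and any class with $T\ge3$. As $\varepsilon\to0$, exactly one of the following holds.*

| Class | $m_{\mathcal H}(\varepsilon,\sigma,\delta)$ |
|---|---|
| Finite Littlestone dimension | $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-1}\log(1/\varepsilon))$ |
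| Infinite Littlestone dimension, finite VC dimension | $\Theta(\varepsilon^{-3/2})$ |
| Infinite VC dimension | $\infty$ |

### 5.2 Proper rules

In the worst case over priors, ERM is optimal up to constants. At typical priors it can be polynomially worse than the best rule.

**Proposition 5.3.** *Let $\mathcal H$ be the half-spaces of $\mathbb R^D$, and let $\varepsilon\le1/128$, $\sigma\le1/64$ and $\delta\le1/16$. No proper rule is $(\varepsilon,\sigma,\delta)$-accurate when $m\le cD/\varepsilon^2$.*

## 6 Conclusion

For any class-conditional distributions, the root-$n$ rate of agnostic classification can be forced only on a small set of priors. Outside such a set, the optimal exponent is $2/3$ for VC classes in general and $1$ for Littlestone classes.

These results have two limits. They do not improve the minimax rate at a prior fixed in advance, such as $\pi=1/2$, since the exceptional set depends on the distribution. They are also purely statistical, as both rules search over combinations of hypotheses. It remains open whether the same rates can be reached with polynomially many calls to an ERM oracle for $\mathcal H$.

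## Appendix A. Auxiliary results

Let $P_N$ be the empirical measure of $N$ independent draws from a probability $P$. For a countable class of sets $\mathcal S$, write $Z(\mathcal S)=\sup_{S\in\mathcal S}|P_N(S)-P(S)|$.

**Theorem A.1.** *Let $\mathcal S$ consist of subsets of a set $W$ and have VC dimension at most $v$, where $v\ge1$. If $0<a\le b$, $P(W)\le b$ and $P(S)\le a$ for all $S\in\mathcal S$, then*
$$\mathbb E Z(\mathcal S)\le C\left(\sqrt{\frac{va\log(eb/a)}{N}}+\frac{v\log(eb/a)}{N}\right).$$

This is Corollary 5.1 of Chernozhukov et al. (2014), with envelope $\mathbf 1_W$ and variance bound $\min(a,P(W))$; see also Giné and Koltchinskii (2006). Its entropy hypothesis follows from the bound of Haussler (1995), applied to measures conditioned on $W$.

**Theorem A.2** (Bousquet, 2002). *If $P(S)\le a$ for all $S\in\mathcal S$, then with probability at least $1-e^{-t}$,*
$$Z(\mathcal S)\le2\,\mathbb EZ(\mathcal S)+\sqrt{2at/N}+2t/N.$$

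**Theorem A.3** (Vapnik and Chervonenkis; see Lugosi, 2002, Theorem 1.11). *Suppose $\mathcal S$ has at most $\Gamma$ traces on any $2N$ points, and let $\rho>0$. With probability at least $1-8\Gamma e^{-N\rho^2/4}$, every $S\in\mathcal S$ satisfies*
$$|P_N(S)-P(S)|\le\rho\sqrt{\max(P_N(S),P(S))}.$$

The next lemma shows that sublinear growth of unions can replace a small envelope.

**Lemma A.4.** *Let $\mathcal S$ have VC dimension at most $v$, where $v\ge1$. Suppose that, for some $\mu>0$, $P(S_1\cup\dots\cup S_J)\le\mu J^{3/4}$ for all $J\ge1$ and $S_1,\dots,S_J\in\mathcal S$. Let $t>0$ and $x=(v+t)/N$. With probability at least $1-e^{-t}$,*
$$Z(\mathcal S)\le C\big(\sqrt{\mu x}+x^{3/4}\big).$$

*Proof.* We may assume $x\le1$. By Theorem A.2 with $a=\mu$, it suffices to show that
$$\mathbb EZ(\mathcal S)\le C\big(\sqrt{\mu v/N}+(v/N)^{3/4}\big).$$
If $\mu\ge1$, this follows from Theorem A.1 with $a=b=1$. Assume $\mu<1$.

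Start from $V_0=\emptyset$. Given $V_J$, let $a_J=\sup_SP(S\setminus V_J)$, choose $S_{J+1}\in\mathcal S$ with $P(S_{J+1}\setminus V_J)\ge a_J/2$, and put $V_{J+1}=V_J\cup S_{J+1}$. The sequence $(a_J)$ is nonincreasing, so $Ja_J/2\le P(V_J)\le\mu J^{3/4}$. Set $W_0=\emptyset$ and $W_i=V_{16^i}$ for $i\ge1$. Then, for all $i\ge0$,
$$P(W_i)\le8^i\mu,\qquad \sup_SP(S\setminus W_i)\le2^{1-i}\mu .$$

Let $i_0=\lceil\log_2(2N/v)\rceil$. Split each $S$ into the pieces $S\cap(W_{i+1}\setminus W_i)$, $0\le i<i_0$, and the remainder $S\setminus W_{i_0}$. Each resulting class has VC dimension at most $v$. Apply Theorem A.1 to the $i$-th class with $a=2^{1-i}\mu$ and $b=8^{i+1}\mu$, and to the class of remainders with $a=v/N$ and $b=1$. This gives
$$\mathbb EZ(\mathcal S)\le C\sum_{i<i_0}\left(\sqrt{\frac{v\mu(i+1)}{2^iN}}+\frac{v(i+1)}N\right)+C\frac vN\log\frac{eN}v\le C\sqrt{\frac{v\mu}N}+C\frac vN\log^2\frac{eN}v .$$
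Since $u\log^2(e/u)\le Cu^{3/4}$ on $(0,1]$, the proof is complete. ∎

**A common treatment of the two schemes.** Define
$$\Delta(g,h)=\big(R_\pi(g)-R_\pi(h)\big)-\big(\hat R(g)-\hat R(h)\big).$$
For a label $y$, let $(M_y,\hat M_y)=(P_y,\hat P_y)$ under (S1). Under (S2), let $M_y(S)$ and $\hat M_y(S)$ be the true and empirical probabilities of $S\times\{y\}$. In both cases $M_y\le2Q$, and
$$|\Delta(g,h)|\le\sum_{y=\pm}\ \sum_{S\in\{g\setminus h,\ h\setminus g\}}|\hat M_y(S)-M_y(S)|. \tag{3}$$

Under (S1) we control the class counts by Chernoff's bound, as in Aghbalou et al. (2024). Both counts are at least $m/2$, except with probability $2e^{-m/8}$. This probability is at most $\delta/2$ under the hypotheses of Theorem 3.1(b) or Theorem 4.1. We condition on labels for which both counts are at least $m/2$. In either scheme, the results above then apply to each $\hat M_y$ with some $N\ge m/2$, and a failure probability of $\delta/2$ remains available.

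## Appendix B. Sharp rates proofs

### B.1 Proof of Lemma 3.2

Let $g,g'\in\mathcal L$ and $u\ge\max(\varepsilon,s(g)+s(g'))$. By (1), for $t>0$,
$$F(\pi+t)\le F(\pi)+s(g)+t\big(1-2Q(g)\big),\qquad F(\pi-t)\le F(\pi)+s(g')-t\big(1-2Q(g')\big).$$
Add these inequalities and use (2) with $t=\sqrt{u/\kappa}$. We get $2t(Q(g)-Q(g'))\le u+\kappa t^2=2u$, that is,
$$Q(g)-Q(g')\le\sqrt{\kappa u}. \tag{4}$$

Next, $R_\pi(g\cup g')+R_\pi(g\cap g')=R_\pi(g)+R_\pi(g')$, and both $|g\cup g'|$ and $|g\cap g'|$ are at most $|g|+|g'|$. Hence
$$s(g\cup g')+s(g\cap g')\le s(g)+s(g')+2\varepsilon(|g|+|g'|).$$
Slacks are nonnegative, so the right side bounds each term on the left. By induction on $i$, a union of $2^i$ members of $\mathcal A_j$ has size at most $2^ij$ and slack at most $2^i(2i+1)\varepsilon j$. The same holds for an intersection.

Choose $i$ with $J<2^i\le2J$, and repeat some of the $g_l$ to obtain $2^i$ sets. Apply (4) to their union and their intersection, with $u=2^{i+1}(2i+1)\varepsilon j$. Since $2(2i+1)\le9\cdot2^{i/2}$, the difference of the two sets has mass at most
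$$3\cdot2^{3i/4}\sqrt{\kappa\varepsilon j}\le6J^{3/4}\sqrt{\kappa\varepsilon j}.\qquad∎$$

### B.2 Proof of Theorem 3.1

*Part (a).* On $\mathbb R$, the function $F$ is finite and is an infimum of affine functions with slopes in $[-1,1]$. It is therefore concave, and $\lambda=-F''$ is a positive measure of total mass at most $2$. Moreover,
$$2F(\pi)-F(\pi+t)-F(\pi-t)=\int(t-|z-\pi|)_+\,\lambda(dz)\le t\,\lambda\big((\pi-t,\pi+t)\big).$$
So each $\pi\in B$ is the center of an interval of radius $t_\pi\ge\sqrt{\varepsilon/\kappa}$ whose $\lambda$-measure exceeds $\kappa t_\pi$. The radii of any disjoint family of these intervals sum to at most $2/\kappa$.

By Vitali's covering lemma, the five-fold dilates of some disjoint subfamily cover $B$. Their lengths sum to at most $20/\kappa=\sigma$, and each has length at least $10\sqrt{\varepsilon/\kappa}=\sqrt{5\varepsilon\sigma}$.

*Part (b), deviations.* Fix $\pi\notin B$ and a nonrandom $g^*\in\mathcal L$ with $s(g^*)\le\varepsilon$. Put $k^*=|g^*|$, so that $g^*\in\mathcal A_j$ for all $j\ge k^*$.

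There are at most $8^j$ shapes of formulas with at most $j$ leaves. By Sauer's lemma, $\mathcal A_j$ has at most $8^j(eN/d)^{dj}$ traces on $N\ge d$ points. Its VC dimension is thus at most $v_j=Cdj\log(2j)$. The same bound holds for the two classes
$$\{g\setminus g^*:g\in\mathcal A_j\},\qquad\{g^*\setminus g:g\in\mathcal A_j\}.$$
Let $j\ge k^*$. By Lemma 3.2 with $g_0=g^*$ and the bound $M_y\le2Q$, both classes satisfy the hypothesis of Lemma A.4 for both labels, with $\mu_j=12\sqrt{\kappa\varepsilon j}$.

Apply that lemma with $t_j=\log(16j^2/\delta)$. The failure probabilities sum to at most $4\sum_j\delta/(16j^2)\le\delta/2$. Write $x=(d+\log(1/\delta))/m$, so that $(v_j+t_j)/N\le Cj^{5/4}x$. By (3), with probability at least $1-\delta$, for all $j\ge k^*$,
$$\sup_{g\in\mathcal A_j}|\Delta(g,g^*)|\le C\Big((\varepsilon/\sigma)^{1/4}j^{7/8}x^{1/2}+j^{15/16}x^{3/4}\Big)\le\frac{\varepsilon j}4 . \tag{5}$$
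The last inequality holds because $x\le c\,\varepsilon^{3/2}\sigma^{1/2}$ with $c$ small enough, and $\varepsilon,\sigma\le1$.

*Part (b), conclusion.* Work on the event (5). Put $\hat k=|\hat g_\varepsilon|$ and $j=\max(\hat k,k^*,\lceil s(\hat g_\varepsilon)/\varepsilon\rceil)$, so that $\hat g_\varepsilon\in\mathcal A_j$. The definition of $\hat g_\varepsilon$ and (5) give
$$R_\pi(\hat g_\varepsilon)-R_\pi(g^*)\le\varepsilon(k^*-\hat k)+\varepsilon j/4. \tag{6}$$
It follows that
$$s(\hat g_\varepsilon)\le s(g^*)+\varepsilon(\hat k-k^*)+\varepsilon j/4\le\varepsilon(\hat k+j/4).$$
Since $k^*\ge1$, the definition of $j$ now yields $j\le\hat k+k^*+j/4$, that is, $j/4\le(\hat k+k^*)/3$. Substituting in (6),
$$R_\pi(\hat g_\varepsilon)\le R_\pi(g^*)+2\varepsilon k^*-\tfrac23\varepsilon(\hat k+k^*)\le F(\pi)+\varepsilon-\tfrac43\varepsilon\le F(\pi).$$

Members of $\mathcal H$ have size one, so $F(\pi)\le\inf_{\mathcal H}R_\pi+2\varepsilon$. The bound on $m_{\mathcal H}$ follows by applying (a) and (b) with $\varepsilon/2$ in place of $\varepsilon$ and $\max(\sigma,\varepsilon/2)$ in place of $\sigma$. ∎

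### B.3 Proof of Corollary 3.3

For $2^i\le n<2^{i+1}$, use the rule $\hat g_{\varepsilon_i}$. Let $B_i$ be the set given by Theorem 3.1 for $(\varepsilon_i,\sigma_i)$, where
$$(\varepsilon_i,\sigma_i)=(i^22^{-2i/3},\ i^{-2})\ \text{ in (a)},\qquad(\varepsilon_i,\sigma_i)=(2^{-ai},\ i^42^{(3a-2)i})\ \text{ in (b)}.$$
For large $i$ these parameters lie in $(0,1]$, and $n\varepsilon_i^{3/2}\sigma_i^{1/2}\ge i^2\ge C(d+2\log n)$. Taking $\delta=n^{-2}$ gives $\mathbb E\,\mathcal E_\pi(\hat g_{\varepsilon_i})_+\le2\varepsilon_i+n^{-2}$ for $\pi\notin B_i$. The stated rates therefore hold outside $\limsup_iB_i$.

In (a), this set is null because $\sum_i\sigma_i<\infty$. In (b), cut up the intervals of Theorem 3.1(a). This covers $B_i$ by at most $2\sqrt{\sigma_i/\varepsilon_i}=2i^22^{(2a-1)i}$ intervals of length $\sqrt{\varepsilon_i\sigma_i}=i^22^{-(1-a)i}$. The sum of the $\beta$-th powers of all these lengths is finite whenever $\beta>(2a-1)/(1-a)$. Hence $\limsup_iB_i$ has zero $\beta$-dimensional Hausdorff measure for each such $\beta$. ∎

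## Appendix C. Adaptive rates proofs

### C.1 Intermediate results

Throughout, $r=6\rho$.

**Lemma C.1.** *With probability at least $1-\delta$, for all $g\in\mathcal G$ and $h\in\mathcal H$,*
$$|\Delta(g,h)|\le\hat w(g,h)\le r\big(\sqrt{Q(g\triangle h)}+r\big). \tag{7}$$
*Under (S1), this holds for all $\pi$ on the same event.*

*Proof.* Boolean combinations of five members of $\mathcal H$ have at most $2^{32}(2eN/d)^{5d}$ traces on $2N$ points. Apply Theorem A.3 to this class for both labels. As $N\ge m/2$, the total failure probability is at most $\delta/2$ when $C_0$ is large. Under (S1), the resulting event does not involve $\pi$.

On this event, every such set $S$ satisfies
$$\Big|\sqrt{\hat M_y(S)}-\sqrt{M_y(S)}\Big|\le\rho,\qquad|\hat M_y(S)-M_y(S)|\le\rho\Big(\sqrt{\hat M_y(S)}+\rho\Big).$$
The second bound, (3) and $\hat M=\hat M_++\hat M_-$ give the left inequality in (7). The first bound gives $\sqrt{\hat M(S)}\le\sqrt{2Q(S)}+\sqrt2\rho$, which implies the right inequality. ∎

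A *tie at $\pi$* is a pair $(I,O)=(h\cap h',\,h\cup h')$, with $h,h'\in\mathcal H$, whose *mass* $\mu=Q(O\setminus I)$ satisfies
$$\nu_\pi(A\setminus I)\le8r\sqrt\mu+2r\sqrt{Q(A\setminus I)},\qquad-\nu_\pi(O\setminus A)\le8r\sqrt\mu+2r\sqrt{Q(O\setminus A)} \tag{8}$$
whenever $A$ is a union or an intersection of two members of $\mathcal H$. This notion does not involve the sample.

**Lemma C.2.** *Assume (7). Then $R_\pi(\tilde g)\le R_\pi(\hat h)$. If moreover $\mathcal E_\pi(\tilde g)>\varepsilon\ge2r^2$, there is a tie at $\pi$ of mass greater than $\varepsilon^2/(4r^2)$.*

*Proof.* For every $g\in\mathcal G$, (7) and the definition of $\tilde g$ give
$$R_\pi(\tilde g)-R_\pi(\hat h)\le\hat R(\tilde g)-\hat R(\hat h)+\hat w(\tilde g,\hat h)\le\hat R(g)-\hat R(\hat h)+\hat w(g,\hat h).$$
Using (7) again, $R_\pi(\tilde g)\le R_\pi(g)+2\hat w(g,\hat h)$. The choice $g=\hat h$ proves the first claim.

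Now choose $h\in\mathcal H$ with $R_\pi(\tilde g)>R_\pi(h)+\varepsilon$, and let $\mu=Q(h\triangle\hat h)$. Since $\hat h$ minimizes $\hat R$ over $\mathcal H$,
$$\varepsilon<R_\pi(\hat h)-R_\pi(h)\le r(\sqrt\mu+r).$$
Hence $\sqrt\mu>\varepsilon/(2r)\ge r$, and we have
$$R_\pi(\hat h)-R_\pi(h)\le2r\sqrt\mu,\qquad R_\pi(h)-R_\pi(g)\le2r\sqrt{Q(g\triangle\hat h)}+2r\sqrt\mu\quad(g\in\mathcal G). \tag{9}$$

We check (8) for $I=h\cap\hat h$ and $O=h\cup\hat h$. The set $A\setminus I$ is the disjoint union of $S_1=A\setminus\hat h$ and $S_2=(A\cap\hat h)\setminus h$. Both $\hat h\cup S_1$ and $h\cup S_2$ belong to $\mathcal G$, and $(h\cup S_2)\triangle\hat h\subset h\triangle\hat h$. By (1) and (9),
$$\nu_\pi(S_1)=R_\pi(\hat h)-R_\pi(\hat h\cup S_1)\le4r\sqrt\mu+2r\sqrt{Q(S_1)},$$
$$\nu_\pi(S_2)=R_\pi(h)-R_\pi(h\cup S_2)\le4r\sqrt\mu .$$
Adding gives the first inequality of (8).

For the second, split $O\setminus A$ into $S_1'=\hat h\setminus A$ and $S_2'=h\setminus(\hat h\cup A)$. Apply (9) in the same way to $\hat h\setminus S_1'$ and $h\setminus S_2'$. ∎

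**Lemma C.3.** *Let $(I,O)$ and $(I',O')$ be ties at $\pi<\pi'$, with masses $\mu$ and $\mu'$. If $r/(\pi'-\pi)\le\theta\sqrt{\min(\mu,\mu')}$ for some $\theta\le1/2$, then*
$$Q(O\setminus I')\le9\theta(\mu+\mu').$$

*Proof.* Put $q=Q(O\setminus I')$ and $\eta=r/(\pi'-\pi)$. Use the first inequality of (8) at $\pi'$ with $A=O$, and the second at $\pi$ with $A=I'$. By (1), their sum gives
$$2q\le8\eta(\sqrt\mu+\sqrt{\mu'})+4\eta\sqrt q .$$
Since $4\eta\sqrt q\le q+4\eta^2$, we obtain $q\le(8\theta+2\theta^2)(\mu+\mu')$. ∎

### C.2 Proof of Theorem 4.1

Let $\mu_0=\varepsilon^2/(4r^2)$, and let $E$ be the set of priors having a tie of mass greater than $\mu_0$. By Lemmas C.1 and C.2, it suffices to cover $E$ by intervals of the stated total length. We construct two covers and take for $B_\varepsilon$ the shorter one.

*First cover.* Let $\pi_1<\dots<\pi_K$ be points of $E$ with gaps at least $72r^2/\varepsilon$. Let $(I_k,O_k)$ be corresponding ties, with masses $\mu_k>\mu_0$. Lemma C.3 with $\theta=1/36$ gives
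$$Q(O_k)-Q(I_{k+1})\le Q(O_k\setminus I_{k+1})\le(\mu_k+\mu_{k+1})/4.$$
Therefore
$$\sum_{k=1}^K\mu_k=Q(O_K)-Q(I_1)+\sum_{k<K}\big(Q(O_k)-Q(I_{k+1})\big)\le1+\frac12\sum_{k=1}^K\mu_k ,$$
and $K\le2/\mu_0=8r^2/\varepsilon^2$. Taking a maximal separated family, we cover $E$ by at most $8r^2/\varepsilon^2$ intervals of length $144r^2/\varepsilon$. Their total length is at most $Cr^4/\varepsilon^3$.

*Second cover.* Assume $T<\infty$, and put $K=2T+2$ and $\theta=1/(144(1+\log K))$. For $i\ge0$, let $a_i=4^i\mu_0$, and let $E_i$ be the set of priors having a tie with mass in $(a_i,4a_i]$.

Suppose that $E_i$ contains $\pi_1<\dots<\pi_K$ with gaps at least $r/(\theta\sqrt{a_i})$, and let $(I_k,O_k)$ be such ties. By Lemma C.3,
$$Q(O_k\setminus I_l)\le\frac{72\theta a_i}{l-k}\qquad\text{for }k<l.$$
Fix $k$. The sets $O_l\setminus I_k$ for $l<k$ and $O_k\setminus I_l$ for $l>k$ have total mass at most $144\theta a_i(1+\log K)=a_i$. This is less than $Q(O_k\setminus I_k)$, so some $x_k\in O_k\setminus I_k$ avoids all of them. Thus $x_k\notin O_l$ for $l<k$, and $x_k\in I_l$ for $l>k$.

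Choose $h_l\in\mathcal H$ with $I_l\subset h_l\subset O_l$. The points $x_1,x_3,\dots,x_{2T+1}$ and the sets $h_2,h_4,\dots,h_{2T+2}$ form a ladder of length $T+1$, which is impossible.

Hence $E_i$ is covered by at most $2T+1$ intervals of length $2r/(\theta\sqrt{a_i})$. Summing over $i$, we cover $E$ with total length at most
$$\frac{8(2T+1)r^2}{\theta\varepsilon}\le CT\log(2T)\,\frac{r^2}{\varepsilon}.\qquad∎$$

### C.3 Proof of Corollary 4.2

On the event of Theorem 4.1, for any $\varepsilon_0\ge72\rho^2$,
$$\int_0^1\mathcal E_\pi(\tilde g_\pi)_+\,d\pi\le\varepsilon_0+\int_{\min(\varepsilon_0,1)}^1\mathrm{Leb}(B_\varepsilon)\,d\varepsilon .$$
Take $\varepsilon_0=72\rho^{4/3}$ with the first bound on $\mathrm{Leb}(B_\varepsilon)$, and $\varepsilon_0=72\rho^2$ with the second. This proves (a).

For (b), the stated sample size ensures $\rho^2\le c/L$ with $c$ as small as needed. Then $\varepsilon\ge72\rho^2$ and $\mathrm{Leb}(B_\varepsilon)\le\sigma$. ∎

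## Appendix D. Lower bounds proofs

We use Assouad's method, with Pinsker's and the Bretagnolle–Huber inequalities (Tsybakov, 2009, Chapter 2), in the following form.

**Lemma D.1.** *Let $\delta\le1/16$. Consider laws $\mathbb P_\omega$ indexed by binary vectors, such that the Kullback–Leibler divergence between neighbors is at most $\alpha$. Let $\Phi$ be the fraction of errors that an estimator makes on $D$ given coordinates. Suppose either that $\alpha\le1/2$, or that $D=1$ and $\alpha<\frac12\log(1/\delta)$. Then $\mathbb P_\omega(\Phi>1/8)>\delta$ for at least a proportion $1/13$ of the vectors $\omega$.*

*Proof.* In the first case, neighbors are at total variation distance at most $1/2$. For uniform $\omega$ this gives $\mathbb E\Phi\ge1/4$, hence $\mathbb P(\Phi>1/8)\ge1/7$. The proportion in question is then at least $1/7-\delta>1/13$.

In the second case, pair the vectors that differ only in the given coordinate. The two error probabilities in a pair sum to at least $e^{-\alpha}/2>\sqrt\delta/2\ge2\delta$. So the proportion is at least $1/2$. ∎

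### D.1 Proof of Theorem 5.1

*Construction.* If $D<\log(1/\delta)$, keep only the first column of the staircase and replace $D$ by $1$. Put $\ell=32\sigma/K$ and $b_k=\frac12-16\sigma+k\ell$ for $0\le k\le K$. These numbers lie in $[1/4,3/4]$. Let $u=24\varepsilon/(\ell D)$. The assumption $5\varepsilon K^2\le\sigma$ gives $3uKD\le1/2$.

For $\omega\in\{0,1\}^{K\times D}$, let $b_{k,l}=b_{k-1}$ if $\omega_{k,l}=1$, and $b_{k,l}=b_k$ otherwise. Set
$$P_-(x_{k,l})=u,\qquad P_+(x_{k,l})=u\,\frac{1-b_{k,l}}{b_{k,l}}\in[u/3,3u].$$
Put the remaining mass of $P_+$ on $x^+$ and that of $P_-$ on $x^-$. Each of these masses is at least $1/2$. The law $P_-$ does not depend on $\omega$, and
$$\nu_\pi(x_{k,l})=u\,\frac{\pi-b_{k,l}}{b_{k,l}}.$$

*Excess risk.* Let $\pi$ lie in the middle half of $[b_{k-1},b_k]$. The points where $\nu_\pi>0$ are $x^+$, the rows before $k$, and the $x_{k,l}$ with $\omega_{k,l}=1$. By the staircase property, a Bayes classifier belongs to $\mathcal H$.

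Each point of row $k$ has $|\nu_\pi|\ge u\ell/3$. If $\Phi$ is the fraction of indices $l$ with $\mathbf 1\{x_{k,l}\in\hat g\}\ne\omega_{k,l}$, then
$$\mathcal E_\pi(\hat g)\ge u\ell D\Phi/3=8\varepsilon\Phi .$$

*Information.* Changing one coordinate of $\omega$ moves a $P_+$-mass of at most $16u\ell$ between a point $x_{k,l}$ and $x^+$. The $\chi^2$ divergence between the two laws $P_+$ is therefore at most $(16u\ell)^2(3/u+2)\le Cu\ell^2$. In both schemes the expected number of positive examples is at most $m$. So the divergence between the two sample laws is at most
$$\alpha=C\,\frac{m\varepsilon\sigma}{KD}.$$

For $c$ small enough, Lemma D.1 applies: its second case if the staircase was reduced to one column, and its first case otherwise. The middle halves have total length $16\sigma$. Averaging over $\omega$, we find one $\omega$ for which $\mathbb P(\mathcal E_\pi(\hat g)>\varepsilon)>\delta$ on a set of priors of measure at least $16\sigma/13>\sigma$. ∎

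### D.2 Proof of Corollary 5.2

The upper bounds are Theorem 3.1 and Corollary 4.2(b). For the lower bound in (a) with $\sigma\ge5\varepsilon$, apply Theorem 5.1 and Example 5.1 with $K=\lfloor\sqrt{\sigma/(5\varepsilon)}\rfloor$. For $\sigma<5\varepsilon$, use $m_{\mathcal H}(\varepsilon,\sigma,\delta)\ge m_{\mathcal H}(\varepsilon,5\varepsilon,\delta)$.

In (b), use a $(1,1)$-staircase for the first line and a $(K,1)$-staircase, with the same $K$ as above, for the second. For the third, use $(1,D)$-staircases with $D\to\infty$. ∎

### D.3 Proof of Proposition 5.3

Let $\gamma=32\varepsilon\le1/4$ and $\omega\in\{-1,1\}^D$. Take $P_-$ to be the point mass at the origin, and $P_+(\pm e_l)=(1\pm\omega_l\gamma)/(2D)$. Fix $\pi\in[1/4,1/2]$. The half-space $\{z:\langle\omega,z\rangle\ge1\}$ has risk $\pi(1-\gamma)/2$.

Given a half-space $h$, estimate $\omega_l$ by $+1$ if $e_l\in h$ and by $-1$ otherwise. Let $\Phi$ be the fraction of errors. If $0\notin h$, then by convexity $h$ contains at most one of $\pm e_l$, and an error at $l$ means that it misses $\omega_le_l$. Hence
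$$R_\pi(h)\ge\pi\big((1-\gamma)/2+\gamma\Phi\big).$$
If $0\in h$, the same inequality holds because $R_\pi(h)\ge1-\pi\ge\pi$. In both cases, $\mathcal E_\pi(h)\ge\pi\gamma\Phi\ge8\varepsilon\Phi$.

The $\chi^2$ divergence between neighboring laws $P_+$ is $4\gamma^2/(D(1-\gamma^2))$. Neighboring sample laws therefore have divergence at most $Cm\varepsilon^2/D$, which is at most $1/2$ for $c$ small enough. By Lemma D.1 and averaging over $\omega$, some $\omega$ makes the rule fail on a set of priors of measure at least $1/52>\sigma$. ∎
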